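# Recovery of spectral accuracy from Galerkin systems with discontinuous coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral Galerkin approximations of degree $N$ to $\operatorname{div}(a\nabla u-F)=0$, by trigonometric polynomials on the torus and by algebraic polynomials on the ball, in any dimension. The coefficient $a$ is scalar and lies between two positive constants. When $a$ and $F$ are piecewise smooth across a smooth interface, we find the exact $1/N$ term of the error in every moment. We then show that a fixed linear combination of solutions of the same system, with modified diagonals, is accurate to all orders, in its moments and away from the interface. For coefficients that are constant on the cells of a polygonal partition of the two-dimensional torus, a second combination gives the effective conductivity to any prescribed order, in spite of the corner singularities. Neither construction uses the location of the discontinuities.

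## 1 Introduction

A jump in a derivative of the solution is enough to make a spectral method converge slowly. Bendory, Dekel and Feuer [1] proposed to repair this by post-processing. Building on [6], they showed that a spline with separated knots can be recovered exactly from its polynomial projection and its boundary values.

Their model takes the projection as given. In practice, spline-like solutions often come from discontinuous coefficients, and then the numerical method does not return the projection. The error made at the interface pollutes the moments, and a reconstruction from these moments inherits it. In this paper we compute this pollution and show how to remove it to all orders.

Let $\Omega$ be the torus $(\mathbb R/2\pi\mathbb Z)^d$, with $H=H^1(\Omega)/\mathbb R$, or the unit ball of $\mathbb R^d$, with $H=H^1_0(\Omega)$. We normalize the coefficient so that $0<\alpha\le a\le1$. The solution $u\in H$ is defined by
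$$\int_\Omega(a\nabla u-F)\cdot\nabla\varphi=0,\qquad \varphi\in H.\tag{1.1}$$
On the torus, $V_N$ consists of the trigonometric polynomials with frequencies $|\mathbf k|\le N$. On the ball, it consists of the algebraic polynomials of degree at most $N$ that vanish on the boundary. The Galerkin solution $u_N\in V_N$ satisfies (1.1) for all $\varphi\in V_N$.

**Definition 1.** An *interface* is a compact two-sided $C^\infty$ hypersurface $\Sigma\subset\Omega$ without boundary, not necessarily connected, with unit normal $\nu$. A function is *piecewise smooth* if it is $C^\infty$ off $\Sigma$, up to $\Sigma$ from each side and up to $\partial\Omega$. Its traces are $g_\pm$, and $[g]=g_+-g_-$.

**Theorem 2.** *Let $a,F,F'$ be piecewise smooth, and let $u,u'$ solve (1.1) with data $F,F'$. Then*
$$\lim_{N\to\infty}N\int_\Omega F'\cdot\nabla(u-u_N)=\frac1\pi\int_\Sigma\frac{\log a_+-\log a_-}{1/a_--1/a_+}\,[\partial_\nu u]\,[\partial_\nu u']\;\ell\,ds.\tag{1.2}$$
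*The quotient is read as $a$ where $a_+=a_-$. On the torus $\ell=1$, and on the ball $\ell=\sqrt{1-(x\cdot\nu)^2}$.*

For $F'=F$ the integral on the left is the squared energy error. Moments of $u$ against smooth functions correspond to smooth $F'$. Thus they are in general only first order accurate. For $d=1$ on the ball, $\ell=\sqrt{1-x^2}$ is the local length scale of the Chebyshev metric used in [1].

To describe the post-processing, let $\Lambda$ act by $|\mathbf k|$ on $e^{i\mathbf k\cdot x}$, and by $\sqrt{n(n+d)}$ on the orthogonal polynomials of degree $n$ in $L^2$ of the ball. It acts on vector fields componentwise. The space $H$ has a basis $\{B_i\}$ with orthonormal gradients such that $\Lambda\nabla B_i=\Lambda_i\nabla B_i$ and each $V_N$ is spanned by some of the $B_i$ (see Section 2). These are plane waves on the torus and integrated Legendre polynomials on the interval.

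**Definition 3.** A *filter* is a compactly supported $C^\infty$ function $\sigma:[0,\infty)\to[0,1]$ that equals 1 near 0. For $0<h\le1$, keep the indices with $\sigma(h\Lambda_i)>0$, and add $1/\sigma(h\Lambda_i)-1$ to the $i$-th diagonal entry of the matrix $\int a\nabla B_i\cdot\nabla B_j$. The solution of this modified Galerkin system is the *filtered solution* $u_h$.

If $\sigma=0$ on $[1,\infty)$ and $h\ge1/N$, then $u_h\in V_N$ is computed from the Galerkin system of degree $N$ alone. We fix such a filter in the next two theorems. Our main result is the following.

**Theorem 4.** *Let $a$ and $F$ be piecewise smooth. Put $J=\lfloor\log_2N\rfloor$, $h_j=2^j/N$ and*
$$\tilde u_N=\sum_{j=0}^Jw_ju_{h_j},\qquad w_j=\prod_{0\le i\le J,\ i\ne j}\frac{2^i}{2^i-2^j}.$$
*For every $k$ and every piecewise smooth field $G$ there is a constant $C$, independent of $N$ and $x$, such that*
$$\Big|\int_\Omega G\cdot\nabla(\tilde u_N-u)\Big|\le CN^{-k},\qquad|\nabla\tilde u_N(x)-\nabla u(x)|\le\frac{C}{(N\operatorname{dist}(x,\Sigma))^k}.\tag{1.3}$$

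In particular, the inner products of $u$ with fixed polynomials, which [1] assumes known, are obtained with spectral accuracy.

Corners are a more serious obstacle. There the solution behaves like $r^\lambda$, where $\lambda$ depends on the geometry and can be arbitrarily small [11]. Nevertheless, any order can be reached without knowing the corners or their exponents. Below, $T_J$ is the Chebyshev polynomial.

**Theorem 5.** *Let $\Omega$ be the two-dimensional torus, and let $a$ be constant on each cell of a finite partition into polygons. Let $F=-aE$ with $E\in\mathbb R^2$. Given $k\ge1$, put*
$$\delta=\sqrt\alpha,\qquad q=e^{\delta/(k+1)^2},\qquad J=\Big\lfloor\frac{\log N}{2\log q}\Big\rfloor,\qquad h_j=q^j/N,$$
*and define $\hat u_N=\sum_{j=0}^Jw_ju_{h_j}$ by*
$$\sum_{j=0}^Jw_jz^{J-j}=\frac{T_J(2q^\delta z-1)}{T_J(2q^\delta-1)}.\tag{1.4}$$
*For every compact set $D$ inside an open cell there is a constant $C$, independent of $N$, such that*
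$$\Big|\int_\Omega a(E+\nabla\hat u_N)-\int_\Omega a(E+\nabla u)\Big|+\|\nabla(\hat u_N-u)\|_{L^2(D)}\le CN^{-k}.$$

The mean of $a(E+\nabla u)$ is the effective conductivity tensor applied to $E$.

On the torus, these discretizations underlie FFT-based homogenization [15, 20] and plane-wave computations in photonics. For discontinuous coefficients, the available analyses give low algebraic rates, such as first order for effective properties [18, 19]. Fourier factorization [13] and subpixel smoothing [9] raise the order by a fixed amount, and in several dimensions they use the normal to the interface. High order is available when the trial space is adapted to the interface, as in $hp$ methods or in [10]. We know of no earlier proof of (1.2), and of no earlier result that extracts arbitrary order from the unadapted spectral system.

Several ingredients are classical. Filtered Green operators are used in FFT solvers [3]. Extrapolation against corner pollution, with known exponents, appears in [2]. Our expansions follow the method of compound asymptotics, developed for thin layers with corners in [5]. The weights in Theorem 4 are those of Romberg extrapolation, and acceleration by Chebyshev polynomials is used in [7].

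Section 2 derives a complete expansion of the filtered solution. Section 3 contains the proofs of the three theorems, and Section 4 discusses the computation and the limits of the results.

## 2 The Filtered Equation

We first construct the basis on the ball; see also [21]. The Laplacian maps $V_n$ injectively into the polynomials of degree at most $n-2$, hence onto them by a count of dimensions. Let $B\in V_{n+1}$ be orthogonal to $V_n$ in the Dirichlet inner product. If $p$ is a polynomial field of degree less than $n$, write $\operatorname{div}p=\Delta\varphi$ with $\varphi\in V_n$. Then
$$\int\nabla B\cdot p=-\int B\,\Delta\varphi=\int\nabla B\cdot\nabla\varphi=0 .$$
So the components of $\nabla B$ are orthogonal polynomials of degree $n$. An element of $H$ orthogonal to every $V_n$ is $L^2$-orthogonal to all polynomials, and so vanishes. This gives the basis.

Put
$$b=1-a,\qquad S_h=\sigma(h\Lambda),\qquad L_h=I-bS_h,$$
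and let $\mathcal Z$ be the orthogonal complement of $\nabla H$ in $L^2(\Omega)^d$. The filtered system says that the $i$-th coefficient of $u_h$ is
$$\sigma(h\Lambda_i)\int(F+b\nabla u_h)\cdot\nabla B_i .\tag{2.1}$$
Let $\nabla v_h$ be the orthogonal projection of $F+b\nabla u_h$ onto $\nabla H$. Then
$$\nabla u_h=S_h\nabla v_h,\qquad L_h\nabla v_h-F\in\mathcal Z.\tag{2.2}$$
Since $\|bS_h\|\le1-\alpha$ on $L^2$, we have the stability estimate
$$L_h\nabla v-G\in\mathcal Z\quad\Longrightarrow\quad\|\nabla v\|_2\le\alpha^{-1}\|G\|_2.\tag{2.3}$$

For the rest of this section $a$ is piecewise smooth. Near $\Sigma$ we write $x=s+t\nu(s)$, and we fix a cutoff $\chi(t)$ that equals 1 near 0 and is supported in this neighborhood.

**Definition 6.** A *profile* is a function $U(s,\tau)$ that is smooth on $\Sigma\times[0,\infty)$ and on $\Sigma\times(-\infty,0]$, and whose derivatives of all orders decrease rapidly in $\tau$. The associated *layer* is $U^h(x)=\chi(t)U(s,t/h)$. A family $F_h$ belongs to $\mathcal A$ if there are piecewise smooth $G_j$ and profiles $U_j$ such that, for every $K$,
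$$F_h=\sum_{j<K}h^j(G_j+U_j^h)+O(h^K)\quad\text{in }L^2.$$

For piecewise smooth $G$, let $\overline G(s,\tau)$ be the step function equal to $G_\pm(s)$ for $\pm\tau>0$. Put $S_0=\sigma(\ell(s)|D_\tau|)$. This is convolution in $\tau$ with a Schwartz function of integral one, so $(I-S_0)\overline G$ is a profile.

**Lemma 7.** *The families*
$$GU^h-(\overline GU)^h,\qquad S_hU^h-(S_0U)^h,\qquad(I-S_h)G-((I-S_0)\overline G)^h$$
*belong to $h\mathcal A$, and their expansions contain only layers. In particular, $L_h$ and $S_h$ preserve $\mathcal A$.*

*Proof.* The first statement is Taylor's formula in $t=h\tau$.

For the other two, let $\mathcal M$ be the torus itself or, for the ball, the sphere $S^{d+1}$. We regard a function on the ball as a function of the first $d$ coordinates on the sphere. This preserves smoothness, preserves $L^2$ norms up to a constant, and turns $\Lambda^2$ into $-\Delta_{\mathcal M}$ [8]. Hence $S_hg=g+O(h^\infty)$ for smooth $g$.

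We use the semiclassical functional calculus [4, Proposition 2.1]. If $\chi_1,\chi_2$ are cutoffs in a chart and $\chi_2=1$ near the support of $\chi_1$, then in $L^2$
$$\chi_1S_hg(x)=\sum_{j<K}h^j\int\kappa_j(x,z)(\chi_2g)(x+hz)\,dz+O(h^K\|g\|_2).$$
The $\kappa_j$ are smooth and compactly supported in $x$ and Schwartz in $z$. The Fourier transform of $\kappa_0(x,\cdot)$ is $\chi_1(x)\sigma(|\xi|_x)$. In particular $S_h$ acts locally up to $O(h^\infty)$, so only a neighborhood of $\Sigma$ matters.

Take coordinates $(s,t)$, with $z=(z',z'')$ accordingly. On the sphere, $s$ includes the angle of the last two coordinates, over which the resulting terms can be averaged. The inverse metric in $x$ is then $I-xx^T$. In both cases $|dt|_x=\ell$ on $\Sigma$.

At the point $(s,h\tau)$, and up to cutoffs, the terms of $S_hU^h$ are
$$\int\kappa_j(s,h\tau,z)\,U(s+hz',\tau+z'')\,dz.$$
Expand in $h$. Each coefficient is a profile, and the first is $S_0U$. The remainders are uniform, because the rapid decrease absorbs the powers of $\tau$ and $z$.

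On the side $t>0$, subtract from $G$ a smooth extension of its restriction to that side. Near $\Sigma$ what remains is $g\mathbf 1_{t<0}$ with $g$ smooth. The terms of $(S_h-I)G$ are therefore
$$\int_{\tau+z''<0}\kappa_j(s,h\tau,z)\,g(s+hz',h(\tau+z''))\,dz.$$
They decrease rapidly as $\tau\to+\infty$, and we expand in $h$ as before. The first coefficient is $(S_0-I)\overline G$. The other side is the same. ∎

**Lemma 8.** *Let $R$ be a vector-valued profile. The equation*
$$(I-\bar bS_0)W=R\cdot\nu\tag{2.4}$$
*has a unique profile solution. There are families $v\in H$ and $Z\in\mathcal Z$ with*
$$\nabla v\in(W\nu)^h+h\mathcal A,\qquad L_h\nabla v+Z-R^h\in h\mathcal A .$$

*Proof.* The operator $I-\bar b\,\sigma(\ell(s)|D_\tau-\omega|)$ is invertible on $L^2(\mathbb R)$ by a Neumann series, and it depends smoothly on $(s,\omega)$ in norm. Its inverse maps $e^{i\omega\tau}R\cdot\nu$ to $e^{i\omega\tau}W$. Differentiation in $(s,\omega)$ shows that every $\tau^j\partial_s^\gamma W$ lies in $L^2$. Thus $S_0W$ is Schwartz in $\tau$ and smooth in $s$, and $W=R\cdot\nu+\bar bS_0W$ is a profile.

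For a profile $U$ put $\widetilde U(s,\tau)=\int_0^\tau U$. This is continuous in $\tau$, and it is the sum of a step function and a profile. Take
$$v=h\chi(t)\widetilde W(s,t/h).$$
Then $\nabla v\in(W\nu)^h+h\mathcal A$, and Lemma 7 gives $L_h\nabla v\in((R\cdot\nu)\nu)^h+h\mathcal A$.

Let $T=R-(R\cdot\nu)\nu$, and put
$$Z_i=\sum_j\partial_j\big[h\chi(t)(\widetilde T_i\nu_j-\nu_i\widetilde T_j)(s,t/h)\big].$$
The matrix in brackets is Lipschitz, antisymmetric and supported near $\Sigma$, so $Z\in\mathcal Z$. Since $T\cdot\nu=0$, we have $Z\in T^h+h\mathcal A$. ∎

**Theorem 9.** *If $F$ is piecewise smooth, then*
$$\nabla v_h\in\nabla u+(W\nu)^h+h\mathcal A,$$
*where $W$ solves (2.4) with right side $-\bar b(I-S_0)\overline{\partial_\nu u}$. Consequently $\nabla u_h\in\mathcal A$, and its leading piecewise smooth term is $\nabla u$.*

*Proof.* Consider any $F_h\in G+U^h+h\mathcal A$. Let $v^0$ solve (1.1) with data $G$. By regularity for transmission and Dirichlet problems [14, Chapter 4], $v^0$ is piecewise smooth. Since $L_h=a+b(I-S_h)$, Lemma 7 gives
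$$F_h-L_h\nabla v^0\in\mathcal Z+R^h+h\mathcal A,\qquad R=U-\bar b(I-S_0)\overline{\nabla v^0}.$$
Adding the function from Lemma 8 to $v^0$ leaves a residual in $\mathcal Z+h\mathcal A$.

Start from $F_h=F$ and repeat this step on the residual divided by $h$. After $K$ steps, (2.3) bounds the error by $O(h^K)$. In the first step $U=0$ and $v^0=u$. The tangential derivatives of $u$ do not jump, so $R=-\bar b\,((I-S_0)\overline{\partial_\nu u})\,\nu$. The last assertion follows from (2.2) and Lemma 7. ∎

## 3 Proofs of the main results

### 3.1 Proof of Theorem 2

Both sides of (1.2) are symmetric bilinear forms in $(F,F')$, so we may take $F'=F$. Put $Q=\int F\cdot\nabla u$ and $Q_h=\int F\cdot\nabla u_h$. Testing (1.1) with $u_h$ and (2.2) with $u$ gives
$$Q-Q_h=\int\nabla v_h\cdot(I-S_h)\nabla u.$$
Let $g=\overline{\partial_\nu u}$ and $g_1=(I-S_0)g$. By Lemma 7, $(I-S_h)\nabla u$ consists of layers and has norm $O(h^{1/2})$. Theorem 9 therefore yields
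$$Q-Q_h=h\int_\Sigma c_\sigma\,ds+O(h^{3/2}),\qquad c_\sigma=\int_{\mathbb R}(g+W)g_1\,d\tau,\tag{3.1}$$
where $W=-(I-\bar bS_0)^{-1}\bar bg_1$.

We pass to the unfiltered method by monotonicity. Write $\sigma_i=\sigma(h\Lambda_i)$. Then $Q_h$ is the maximum, over $\varphi=\sum c_iB_i$ with $c_i=0$ whenever $\sigma_i=0$, of
$$2\int F\cdot\nabla\varphi-\int a|\nabla\varphi|^2-\sum(\sigma_i^{-1}-1)c_i^2.$$
So it is nondecreasing in each $\sigma_i$. The Galerkin method corresponds to $\sigma_i=1$ for $B_i\in V_N$ and $\sigma_i=0$ otherwise.

Choose one filter that falls from 1 to 0 on $[1-2\epsilon,1-\epsilon]$, and another that does so on $[1+\epsilon,1+2\epsilon]$. For $h=1/N$ and large $N$, their values of $Q_h$ enclose $\int F\cdot\nabla u_N$. By (3.1), it remains to find the limit of $c_\sigma$ as $\epsilon\to0$.

Rescaling $\tau$ shows that $c_\sigma$ is proportional to $\ell$, so let $\ell=1$. We use the transform $\hat f(\xi)=\int f e^{i\xi\tau}d\tau$. Then
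$$\hat g_1=(1-\sigma(|\xi|))\frac{i[g]}{\xi},\qquad\int gg_1=\frac{[g]^2}{2\pi}\int\frac{1-\sigma(|\xi|)}{\xi^2}\,d\xi.$$
As $\epsilon\to0$, $S_0$ converges strongly to the projection $P$ onto the frequencies $|\xi|\le1$, and $g_1$ and $W$ converge in $L^2$. Keeping the same letters for their limits, we find that $c_\sigma$ converges, boundedly in $s$, to
$$c=\langle g_1+W,g_1\rangle.$$
Put $e=g_1-PW$. Then $W=-\bar be$, and hence
$$(I-P)e=g_1,\qquad P(\bar ae)=0,\qquad c=\langle\bar ae,g_1\rangle.\tag{3.2}$$
The first two equations determine $e\in L^2$, since $\bar a>0$. If $a_+=a_-$, then $e=g_1$ and $c=a[g]^2/\pi$, as claimed.

Otherwise (3.2) is a scalar Riemann–Hilbert problem, which we solve in the classical way [16]. By homogeneity we may assume $[g]=[1/a]$. Define $\gamma$ by $e^{2\pi\gamma}=a_+/a_-$, and put
$$X(\xi)=\Big(\frac{\xi-1}{\xi+1}\Big)^{i\gamma},\qquad\Phi_\pm(\xi)=\pm\frac i\xi\Big(\frac1{a_\pm}-\frac{X(\xi)}{\sqrt{a_+a_-}}\Big)\quad(\pm\operatorname{Im}\xi>0).$$
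The function $X$ is bounded and analytic off $[-1,1]$. Its boundary values on $(-1,1)$ are $e^{\mp\pi\gamma}\big(\frac{1-\xi}{1+\xi}\big)^{i\gamma}$. So $\Phi_\pm$ has no pole at 0 and belongs to the Hardy space $H^2$ of its half-plane. It is thus the transform of an $L^2$ function supported in $\pm\tau\ge0$. Moreover,
$$\Phi_++\Phi_-=i[g]/\xi\quad(|\xi|>1),\qquad a_+\Phi_++a_-\Phi_-=0\quad(|\xi|<1).$$
Hence $\hat e=\Phi_++\Phi_-$. For $|\xi|>1$, the transform of $\bar ae$ is $-2i\sinh(\pi\gamma)X(\xi)/\xi$. Substituting $y=1/\xi$ and evaluating a beta integral, we obtain
$$c=-\frac{[g]\sinh\pi\gamma}\pi\int_{-1}^1\Big(\frac{1-y}{1+y}\Big)^{i\gamma}dy=-2\gamma[g]=\frac{[g]^2}\pi\,\frac{\log a_+-\log a_-}{1/a_--1/a_+}.$$
This proves (1.2). ∎

### 3.2 Proof of Theorem 4

By Theorem 9,
$$\nabla u_h=\sum_{l<K}h^l(G_l+U_l^h)+O(h^K),\qquad G_0=\nabla u.\tag{3.3}$$
The remainder is also $O(h^K)$ in $L^\infty$. Indeed, $\nabla u_h$ is a polynomial field of degree $O(1/h)$ with bounded $L^2$ norm. By the Markov and Nikolskii inequalities, the remainder has $W^{1,\infty}$ norm $O(h^{-p})$ on each side of $\Sigma$, with $p$ independent of $K$. Interpolating between this bound and the $L^2$ bound for a much larger $K$ gives the claim.

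The $w_j$ are the values at 0 of the Lagrange polynomials for the nodes $h_j$, so
$$\sum_jw_j=1,\qquad\sum_jw_jh_j^l=0\quad(1\le l\le J).$$
Also,
$$|w_j|\le\prod_{i=1}^j\frac1{2^i-1}\prod_{i\ge1}\frac1{1-2^{-i}}\le C2^{-j(j+1)/2},\qquad\text{so}\qquad\sum_j|w_j|h_j^k\le C_kN^{-k}.\tag{3.4}$$
We may assume $J\ge k$, since only finitely many $N$ are excluded. Combining (3.3) at the nodes, with $K=k$, gives uniformly
$$\nabla\tilde u_N-\nabla u=\sum_{l<k}\sum_jw_jh_j^lU_l^{h_j}+O(N^{-k}).$$
Since $|U_l^h(x)|\le C(h/\operatorname{dist}(x,\Sigma))^k$, the second estimate in (1.3) follows from (3.4).

For the first, substitute $t=h\tau$ in $\int G\cdot U_l^h$ and expand $G$ and the Jacobian on each side of $\Sigma$. This shows that $\int G\cdot\nabla(u_h-u)$ is a polynomial in $h$ of degree less than $k$ without constant term, up to $O(h^k)$. The weights annihilate the polynomial, and (3.4) bounds the rest. ∎

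### 3.3 Proof of Theorem 5

We will show that the errors have expansions in terms $h^\mu\log^ph$ with real $\mu\ge\delta$. The weights (1.4) damp all such terms at once.

Now $S_h$ is convolution with $h^{-2}\kappa(\cdot/h)$, where $\kappa$ is Schwartz. Let $r$ be the distance to the nearest vertex, and use Cartesian coordinates $(s,t)$ along each edge. The expansions in the proof of Lemma 7 take the form
$$S_hU^h\sim\sum_jh^j(\kappa_j*\partial_s^jU)^h,\qquad(I-S_h)G\sim\sum_\gamma h^{|\gamma|}\big([\partial^\gamma G]\,\kappa_\gamma\big)^h,\tag{3.5}$$
where $\kappa_j$ and $\kappa_\gamma$ are fixed, piecewise Schwartz functions of $\tau$.

Near a vertex we cut layers off conically, by $\chi(t/s)$ with $\chi$ of small support. We apply (3.5) on each annulus $r\sim r_0\ge h$, rescaled to unit size. The remainder after $K$ orders is then $O((h/r_0)^K)$ times the scale-invariant bounds of the function and its derivatives on that annulus. The other annuli contribute $O((h/r_0)^\infty)$, because $\kappa$ decreases rapidly and all our functions have polynomial bounds.

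The correctors of Lemma 8 are used with the same conical cutoffs. In the plane, the field $Z$ of that lemma is a rotated gradient $\nabla^\perp\Theta$, where $\Theta$ has the same form as $v$.

**Step 1. Formal solutions at a vertex.** Extend the sectors at a vertex to the whole plane, with variable $y$ and polar coordinates $(r,\theta)$. Take $h=1$ and write $L=I-bS$. Let
$$-(aY_j')'=\lambda_j^2aY_j,\qquad0=\lambda_0<\lambda_1\le\lambda_2\le\cdots,$$
be the eigenvalue problem on the circle, with the $Y_j$ orthonormal in $L^2(a\,d\theta)$. By the min–max principle, $\lambda_1\ge\delta$.

The *singular functions* are $\psi=r^\lambda Y_j$ with $\lambda=\pm\lambda_j$ and $j\ge1$. Each has a continuous conjugate $\psi^*$, homogeneous of the same degree, with $a\nabla\psi=\nabla^\perp\psi^*$.

Let $X_\beta=\{f:\langle y\rangle^\beta f\in L^2\}$, where $\langle y\rangle=(1+|y|^2)^{1/2}$. The operator $S$ is bounded on each $X_\beta$. A *term of degree $\mu$* is a bounded function on compact sets that, for large $r$, equals
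$$r^\mu\log^pr\;Y(\theta)\qquad\text{or}\qquad\chi(t/s)\,s^\mu\log^ps\;U(t).$$
Here $Y$ is smooth on each closed sector and $U$ is piecewise Schwartz. We speak of outer terms and layer terms, respectively.

We claim that for every singular function $\psi$ and every $\beta$ there is a *formal pair* $(v,\Theta)$ of locally Lipschitz functions such that

- for large $r$, both $v-\psi$ and $\Theta-\psi^*$ are finite sums of terms of degree at most $\lambda-1$;
- $L\nabla v-\nabla^\perp\Theta\in X_\beta$.

Start with $(\psi,\psi^*)$, cut off near 0. By (3.5), the residual consists of layer terms of degree at most $\lambda-1$, modulo $X_\beta$. We remove residual terms by two operations.

A layer term of degree $\mu$ is removed by the correctors of Lemma 8. These are sums of terms of degree $\mu$, and they leave a residual of degree at most $\mu-1$.

An outer term $G=r^\mu\log^pr\,Y(\theta)$ is removed by solving
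$$a\nabla v-\nabla^\perp\Theta=G\qquad(r>0)$$
with outer terms of degree $\mu+1$, and cutting off near 0. To do so, solve $\operatorname{div}(a\nabla(r^z\phi_z)-r^{z-1}Y)=0$. This is a Sturm–Liouville problem whose solution $\phi_z(\theta)$ is piecewise smooth and meromorphic in $z$. Let $v$ be the residue of $p!\,(z-\mu-1)^{-p-1}r^z\phi_z$ at $z=\mu+1$. The flux of $a\nabla v-G$ through circles is constant, so it vanishes unless $\mu=-1$. In that case we cancel it by adding a multiple of $\log r$ to $v$. Integration now gives $\Theta$. By (3.5), the new residual consists of layer terms of degree at most $\mu$.

Alternating the two operations lowers the degree of the residual by one each time. After finitely many rounds it lies in $X_\beta$, which proves the claim.

**Step 2. Exact solutions at a vertex.**

**Lemma 10.** *Let $K>1$ differ from all $\lambda_j$. Suppose that $\nabla f\in L^2(\mathbb R^2)$ and $\operatorname{div}(L\nabla f-R)=0$, with $R\in X_{K+1}$. Then there is a finite linear combination $(v,\Theta)$ of formal pairs with negative exponents and residuals in $X_{K+1}$ such that $\nabla(f-v)\in X_K$.*

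*Proof.* Subtracting such a $v$ preserves the hypotheses. Suppose that $\nabla f\in X_\beta$ with $0\le\beta<K$. It suffices to improve $\beta$ to any $\beta'\le\min(\beta+\frac14,K)$ that exceeds $\beta$ and differs from all $\lambda_j$.

Put $\rho=\log r$ and $f_j(\rho)=\int fY_ja\,d\theta$. Test the equation with $\varphi=g(\rho)Y_j(\theta)$, where $g$ is supported within distance 1 of $\log r_0$ and $r_0$ is large. This gives
$$\int(f_j'g'+\lambda_j^2f_jg)\,d\rho=\int R\cdot\nabla\varphi-\int\nabla f\cdot(I-S)(b\nabla\varphi).$$
After rescaling by $r_0$, the field $b\nabla\varphi$ is piecewise $H^1$, so its $H^{1/3}$ norm is at most $C_j\|g\|_{H^2}$. Together with the decay of $\kappa$, this yields
$$\|(I-S)(b\nabla\varphi)\|_{X_{-\beta}}\le C_jr_0^{-\beta-1/3}\|g\|_{H^2}.$$
Hence $e^{\beta'\rho}(-f_j''+\lambda_j^2f_j)$ lies in $H^{-2}$ near $+\infty$.

The symbol $(\xi+i\beta')^2+\lambda_j^2$ has no real zero. So, for large $\rho$, $f_j$ is the sum of an element of $e^{-\beta'\rho}L^2$ and a solution of the homogeneous equation. For $j=0$ that solution is constant, because $f_0'\in L^2$. For $j\ge1$ we know that $f_j\in e^{-\beta\rho}L^2$, so it is a multiple of $e^{-\lambda_j\rho}$, and it vanishes unless $\lambda_j>\beta$.

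Subtract from $f$ the constant, and the corresponding multiples of the formal solutions with $\beta<\lambda_j<\beta'$. Their lower order terms have degree less than $-\beta'$. Afterwards we still have $\nabla f\in X_\beta$, and every $f_j$ lies in $e^{-\beta'\rho}L^2$ near $+\infty$.

Let $\omega=\langle y\rangle^\beta\min(\langle y\rangle,T)^{\beta'-\beta}$, and put
$$I_1=\|\omega\nabla f\|_2,\qquad I_2=\|\omega f/\langle y\rangle\|_2.$$
Treat the modes $j<j_0$ by what was just proved, and the others by Poincaré's inequality on circles. This gives
$$I_2\le C_{j_0}+C(\alpha)\lambda_{j_0}^{-1}I_1,\tag{3.6}$$
with constants independent of $T$. In particular $I_2$ is finite.

Since $|\nabla\omega|\le\beta'\omega/\langle y\rangle$ and $\kappa$ is Schwartz,
$$\|[\omega,S]\nabla f\|_2\le C\|\nabla f\|_{X_{\beta'-1}}\le C.$$
Test the equation with $\omega^2f$, which is justified by a cutoff at infinity. We get
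$$\alpha I_1^2\le4\beta'I_1I_2+C(I_1+I_2),$$
and hence $I_1\le(1+4\beta'/\alpha)I_2+C$. For large $j_0$, this and (3.6) bound $I_1$ independently of $T$. Letting $T\to\infty$ gives $\nabla f\in X_{\beta'}$. ∎

Let $\psi$ be a singular function with $\lambda>0$. Take a formal pair for it, with residual $R\in X_{K+1}$. By the Lax–Milgram lemma there are $f,\Theta'$ with $L^2$ gradients such that $L\nabla f-\nabla^\perp\Theta'=R$. Subtracting $(f,\Theta')$ from the formal pair gives functions $\Psi,\Psi^*$ with
$$L\nabla\Psi=\nabla^\perp\Psi^*\quad\text{in }\mathbb R^2.$$
By Lemma 10 and the equation for $\Theta'$, the pair $(f,\Theta')$ is a combination of decaying formal pairs plus a remainder with gradient in $X_K$. By Hardy's inequality, the remainder itself lies in $X_{K-1}$ once additive constants are adjusted.

Fix $K$. On a compact set without vertices, write $F_h\approx G$ if, in $L^2$,
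$$F_h=G+\sum h^\mu\log^ph\;G_{\mu p}+\sum h^{\mu'}\log^ph\;U^h_{\mu'p}+O(h^K).\tag{3.7}$$
Here the sums are finite, the $G_{\mu p}$ are piecewise smooth, and the exponents are real with $\mu\ge\delta$ and $\mu'\ge0$.

Put $\Psi_h(x)=h^\lambda\Psi(x/h)$ and $\Psi_h^*(x)=h^\lambda\Psi^*(x/h)$. A term of degree $\mu$ in $\Psi$ or $\Psi^*$ acquires the factor $h^{\lambda-\mu}$, up to logarithms. Apart from the leading terms, $\lambda-\mu\ge\min(1,\lambda+\lambda_1)\ge\delta$. Therefore $L_h\nabla\Psi_h=\nabla^\perp\Psi_h^*$ and, on compact annuli,
$$\Psi_h\approx\psi,\quad\Psi_h^*\approx\psi^*,\quad\nabla\Psi_h\approx\nabla\psi,\quad\nabla\Psi_h^*\approx\nabla\psi^*.\tag{3.8}$$

**Step 3. The expansion on the torus.** Say that a function $G$ has *order $m$* if $|\partial^\gamma G|\le C_\gamma r^{m-|\gamma|}$ in each cell, for all $\gamma$. Define the order of a profile in the same way, using $s$-derivatives and the Schwartz seminorms in $\tau$. Let $\mathcal A_m$ consist of the finite sums of terms $h^\mu\log^ph\,(G+U^h)$, with $\mu\ge0$ and with $G,U$ of order $m$.

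We carry all expansions beyond order $K$, so that logarithms can be absorbed in $O(h^K)$. For large $m$, (3.5) holds for such functions with a uniform remainder $O(h^K)$, and its coefficients lose a number of orders that depends only on $K$. In the region $r\le h$ there is nothing to check, since every term is $O(h^m)$.

We claim that for each $m$ there is an $m'$ such that every $F_h\in\mathcal A_{m'}$ admits a family $v\in H$ with
$$L_h\nabla v-F_h\in\mathcal Z+h^\delta\mathcal A_m+O(h^K).\tag{3.9}$$
For a layer this follows from Lemma 8. By linearity, it remains to treat a field $G$ of order $m'$.

Let $v^0$ solve (1.1) with data $G$. The classical corner expansion [11, 12, 17] states that
$$v^0=v'+\sum c_\psi\,\eta\psi,$$
where $\nabla v'$ has order $m'-1$. The finite sum runs over the vertices and their singular functions with $0<\lambda\le m'$, and $\eta$ is a cutoff equal to 1 near the vertex. (It is obtained by expanding in the $Y_j$ and applying transmission regularity on dyadic annuli.) We replace $v^0$ by
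$$v^0_h=v'+\sum c_\psi\,\eta\Psi_h.$$
Near the vertex, the field $L_h\nabla(\eta\Psi_h)-\nabla^\perp(\eta\Psi_h^*)$ is $O(h^\infty)$, because $(\Psi_h,\Psi_h^*)$ solves the equation exactly and $\kappa$ decreases rapidly. Elsewhere, (3.5) and (3.8) give
$$L_h\nabla(\eta\Psi_h)-\nabla^\perp(\eta\Psi_h^*)\approx a\nabla(\eta\psi)-\nabla^\perp(\eta\psi^*).$$
The right side vanishes near the vertex. After multiplication by a cutoff, so do all the other terms of this expansion, and they therefore have every order.

Rotated gradients lie in $\mathcal Z$. Applying (3.5) to $\nabla v'$ as well, we find that $L_h\nabla v_h^0-G$ equals $a\nabla v^0-G\in\mathcal Z$ modulo the following: elements of $\mathcal Z$, layers of high order, $h^\delta\mathcal A_m$, and $O(h^K)$. Lemma 8 removes the layers, and (3.9) follows.

Now let $F$ be piecewise smooth and zero near the vertices, so that it has every order. Apply (3.9) more than $K/\delta$ times, and then use (2.3). Away from the vertices, the first round produces a gradient $\approx\nabla u$, and the later rounds carry a factor $h^\delta$. Thus, for every $K$,
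$$\nabla v_h\approx\nabla u\quad\text{on compact sets without vertices.}\tag{3.10}$$

Return to $F=-aE$. Choose a smooth periodic $\varphi$ such that $E_0=E+\nabla\varphi$ vanishes near the vertices. Since $L_hE=aE$, the function $v_h-\varphi$ solves (2.2) with data $-L_hE_0=-aE_0+O(h^\infty)$. So (3.10) holds for this $F$ too.

Given $E'\in\mathbb R^2$, construct $E_0'$ in the same way. Since $S_h$ preserves means and $L_h(E+\nabla v_h)\in\mathcal Z$,
$$\int E'\cdot a(E+\nabla u_h)=\int E'\cdot L_h(E+\nabla v_h)=\int E_0'\cdot L_h(E+\nabla v_h).$$
Up to $O(h^\infty)$, the last integral involves only a compact set without vertices. Integrating a layer gives a series in positive integer powers of $h$. Hence (3.5) and (3.10) show that, for every $K$,
$$\int a\nabla(u_h-u)=\sum_{\mu\ge\delta,\;p}c_{\mu p}h^\mu\log^ph+O(h^K),\tag{3.11}$$
with a finite sum. On $D$ the layers are negligible, so $\nabla(u_h-u)$ has an expansion of the same form in $L^2(D)$.

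**Step 4. Extrapolation.** Let $P$ be the polynomial (1.4). Then $\sum w_j=P(1)=1$, and
$$\sum_jw_jh_j^\mu=h_J^\mu P(q^{-\mu}).\tag{3.12}$$
Write $2q^\delta-1=\cosh\vartheta$. Then $\cosh^2(\vartheta/2)=q^\delta$, so $\vartheta\ge2\sqrt{\delta\log q}$. On $[0,q^{-\delta}]$ we obtain
$$|P|\le2e^{-J\vartheta}\le CN^{-\sqrt{\delta/\log q}}=CN^{-k-1}.$$
Differentiate (3.12) $p$ times in $\mu$ and apply Markov's inequality on this interval. For each $\mu\ge\delta$ and $N\ge2$,
$$\Big|\sum_jw_jh_j^\mu\log^ph_j\Big|\le C(\log N)^{2p}N^{-k-1}\le CN^{-k}.$$
All zeros of $P$ are positive, so its coefficients alternate in sign. Therefore
$$\sum_j|w_j|=|P(-1)|\le(4q^\delta+2)^J\le N^{C_0},$$
where $C_0$ depends only on $k$ and $\alpha$. Since $h_j\le N^{-1/2}$, the remainders in (3.11) contribute $O(N^{C_0-K/2})$. Taking $K\ge2(C_0+k)$ completes the proof. ∎

## 4 Computing the post-processed solution

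Formula (2.1) defines a fixed point iteration for $u_h$, which contracts by the factor $1-\alpha$. On the torus it is the scheme of Moulinec and Suquet [15], with exact integration and a filtered Green operator. It needs the Fourier coefficients of $a$ for $|\mathbf k|\le2N$ and those of $F$ for $|\mathbf k|\le N$. Each step is a convolution that can be done by FFT.

The sizes of the systems decrease geometrically in $j$, and $O(\log N)$ iterations reach any prescribed power of $1/N$. Given the Fourier coefficients, the accuracy $N^{-k}$ in Theorems 4 and 5 therefore costs $O(N^d\log^2N)$ arithmetic operations on the torus. The constant depends on $k$, $\alpha$ and $d$.

If the smooth interface $\Sigma$ is known, the gradient can also be recovered up to $\Sigma$. On each side, interpolate $\nabla\tilde u_N$ along the normal at the distances $jN^{-1/2}$, $j=1,\dots,2k$. Use the interpolant at distances below $N^{-1/2}$, and $\nabla\tilde u_N$ elsewhere. By (1.3) and the piecewise smoothness of $u$, the error is uniformly $O(N^{-k})$.

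The results have the following limits. The post-processing uses the Galerkin matrix and load vector, and not merely the computed $u_N$. The estimates are asymptotic, with constants that depend on the geometry. The weights of Theorem 4 have bounded absolute sum, but for those of Theorem 5 we only have a bound by a power of $N$, so the working precision must grow accordingly. Finally, corners are treated only for piecewise constant coefficients on the two-dimensional torus. Edges and vertices in three dimensions remain open.
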